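\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{mathtools}
\usepackage{enumitem}

\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{L}}
\newcommand{\Sstar}{\Sigma^{*}}
\newcommand{\indic}{\mathbf{1}}

\ShortHeadings{The Reverse-Gold Theorem by Replacement}{}
\firstpageno{1}

\begin{document}

\title{The Reverse-Gold Theorem:\\ A Short Proof from One Replacement Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
Gold showed that positive examples do not suffice to identify the languages of a superfinite class. The Reverse-Gold theorem of \citet{sengupta2026} shows that, up to an explicit approximation gap, they do suffice to rank a string above its own ungrammatical perturbations. Its proof rests on symmetrization, the bounded-differences inequality and vector contraction, and through the last of these on Khintchine's inequality. We give a proof from first principles. A single inequality, obtained by letting one random sign choose between two scorers, replaces the centred loss of an example by a signed sum of raw scores. One pass through the sample then gives the high-probability bound. No outside result is needed beyond Markov's inequality. The constants are explicit, and the sample size is linear in the orbit bound where the original is at least quadratic.
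\end{abstract}

\section{Introduction}

\citet{gold1967} showed that a class containing every finite language and some infinite one cannot be identified in the limit from positive examples. \citet{sengupta2026} obtains a positive result for a different criterion. The learner perturbs each observed string with a fixed operator and trains a bounded scorer to prefer the string to its perturbations. The Reverse-Gold theorem bounds the probability that a fresh string fails to outscore one of its out-of-language perturbations.

That proof has two parts. The first converts loss into misranking probability and takes a few lines. The second shows that the trained scorer has nearly optimal expected loss, and it carries all the technical weight. It passes from the uniform deviation to its mean by bounded differences, from the mean to a Rademacher average of losses by symmetrization, and from losses to scores by the vector-contraction theorem of \citet{maurer2016}. This paper goes from the sample to the scores directly.

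\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item We prove a one-example replacement inequality (Lemma~\ref{lem:replace}) that does the work of both symmetrization and vector contraction. Its proof is a single paragraph and makes no use of Khintchine's inequality.
\item We deduce the full theorem, including its agnostic form and its extension to approximate maximizers, in one pass through the sample (Theorem~\ref{thm:main}). The resulting sample-size bound improves on the original (Remark~\ref{rem:compare}).
\end{enumerate}

\paragraph{Scope.} The model, the theorem and the conversion from loss to misranking are Sengupta's. Our contribution is the shorter statistical argument, whose antecedents are credited in Section~\ref{sec:related}. Every lemma we use is proved here.

\section{Formal Setup}\label{sec:setup}

Fix a finite alphabet $\Sigma$, a language $L\subseteq\Sstar$ and a distribution $p_d$ supported in $L$. The sample $x_1,\dots,x_n$ is drawn i.i.d.\ from $p_d$. All the randomness in the proof ranges over countable sets, so no question of measurability arises.

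\begin{definition}[Contrast operator]
The operator $R$ gives each string $x$ a finite \emph{orbit} $R(x)\subseteq\Sstar$, and $M:=\sup_{x\in\supp(p_d)}|R(x)|$ is finite. Put
\[
O(x):=\{x\}\cup R(x),\qquad \mathcal{X}_R:=\bigcup_{x\in\supp(p_d)}O(x).
\]
A scorer $s:\Sstar\to\R$ \emph{misranks} $x$ if $s(x)\le s(y)$ for some $y\in R(x)\setminus L$.
\end{definition}

Sengupta also asks that $R$ be local, universal and recursive. Neither proof uses these properties.

\begin{definition}[Capacity]\label{def:capacity}
A nonempty class $\Hc$ of scorers has \emph{capacity} $\kappa$ if, for every $N\ge1$ and every tuple $(y_1,\dots,y_N)\in\mathcal{X}_R^N$,
\[
\E_\sigma\sup_{s\in\Hc}\sum_{j=1}^N\sigma_j\,s(y_j)\;\le\;\sqrt{\kappa N},
\]
where the $\sigma_j$ are independent uniform signs.
\end{definition}

This is Sengupta's condition that the empirical Rademacher complexity be at most $\sqrt{\kappa/N}$ on all samples of all sizes $N$.

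\begin{assumption}[Bounded scores]\label{ass:bounded}
For some $B>0$, every $s\in\Hc$ takes its values in $[-B,B]$.
\end{assumption}

\begin{definition}[InfoNCE loss]
The InfoNCE loss \citep{oord2018} and its mean are
\[
\ell(s;x):=\log\Big(1+\sum_{y\in R(x)}e^{s(y)-s(x)}\Big),\qquad
\Risk(s):=\E_{x\sim p_d}\,\ell(s;x).
\]
Training maximizes $\hat J_n(s):=-\frac1n\sum_{i=1}^n\ell(s;x_i)$. For $\rho\ge0$, a \emph{$\rho$-approximate maximizer} is any $\hat s\in\Hc$ with $\hat J_n(\hat s)\ge\sup_{s\in\Hc}\hat J_n(s)-\rho$.
\end{definition}

\section{Main Result}\label{sec:main}

Define the loss floor, the loss margin and the approximation gap by
\begin{gather*}
\ell_0(x):=\log\big(1+|R(x)|e^{-2B}\big),\qquad
\Delta:=\log2-\log\big(1+Me^{-2B}\big),\\
a_{\Hc}:=\inf_{s\in\Hc}\Risk(s)-\E_{x\sim p_d}\,\ell_0(x).
\end{gather*}
The condition $B>\frac12\log M$ says exactly that $\Delta>0$. Suprema over scorers always range over $\Hc$.

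\begin{theorem}[Reverse-Gold, with explicit constants]\label{thm:main}
Let $\Hc$ have capacity $\kappa$ and score bound $B>\frac12\log M$. Let $\varepsilon,\delta\in(0,1)$ and $\rho\ge0$, and suppose that
\begin{equation}\label{eq:n}
n\;\ge\;\frac{32(M+1)\kappa+256B^2\log(1/\delta)}{\Delta^2\varepsilon^2}.
\end{equation}
Then with probability at least $1-\delta$, every $\rho$-approximate maximizer $\hat s$ satisfies
\[
\Pr_{x\sim p_d}\big[\hat s\text{ misranks }x\big]\;\le\;\frac{a_{\Hc}+\rho}{\Delta}+\varepsilon .
\]
\end{theorem}

\begin{remark}[The original statement]\label{rem:compare}
\citet{sengupta2026} reaches this conclusion with
\[
n=O\!\left(\frac{(M+1)^2(\bar B')^2\,(\kappa+\log(2/\delta))}{\Delta^2\varepsilon^2}\right),
\qquad \bar B':=\max\{1,\,2B+\log(M+1)\}.
\]
Since $\bar B'\ge1$ and $\bar B'\ge2B$, Theorem~\ref{thm:main} gives that statement with implied constant $64$.
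\end{remark}

We use three lemmas. The first records two properties of the loss, and the second is the Azuma--Hoeffding inequality. Both are routine, and their short proofs are in Appendix~\ref{app:proofs}. The third is the main step.

\begin{lemma}[Loss geometry]\label{lem:loss}
For $s,t\in\Hc$ and $x\in\supp(p_d)$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item $|\ell(s;x)-\ell(t;x)|\le2\max_{y\in O(x)}|s(y)-t(y)|\le4B$;
\item $\Delta\cdot\indic[s\text{ misranks }x]\le\ell(s;x)-\ell_0(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bounded steps]\label{lem:steps}
For $0\le k\le n$, let $U_k$ be a bounded function of $x_1,\dots,x_k$. Suppose that for each $k\ge1$ we have $\E_{x_k}U_k\le U_{k-1}$, and that changing $x_k$ alone changes $U_k$ by at most $c>0$. Then $U_n\le U_0+c\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$.
\end{lemma}

Define a random function $W$ on $\Hc$ as follows. Draw $z\sim p_d$, draw an independent uniform sign $\sigma_y$ for each $y\in O(z)$, and set
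\[
W(s):=4\sum_{y\in O(z)}\sigma_y\,s(y).
\]

\begin{lemma}[Replacement]\label{lem:replace}
For every bounded $A:\Hc\to\R$,
\[
\E_{x\sim p_d}\sup_s\big[A(s)+\Risk(s)-\ell(s;x)\big]\;\le\;\E_W\sup_s\big[A(s)+W(s)\big].
\]
\end{lemma}

\begin{proof}
Write the bracket on the left as $\E_z[\frac12A(s)+\ell(s;z)]+[\frac12A(s)-\ell(s;x)]$ and bound each of the two new brackets by its own supremum. Since $x$ and $z$ have the same law, the left side is at most
\begin{equation}\label{eq:pair}
\E_z\sup_{s,t}\Big[\frac{A(s)+A(t)}2+\ell(s;z)-\ell(t;z)\Big].
\end{equation}
Now fix $z$, $s$ and $t$. Choose $v\in O(z)$ maximizing $|s(v)-t(v)|$. Let $f:=s$ if $\sigma_v$ equals the sign of $s(v)-t(v)$, counting $0$ as positive, and let $f:=t$ otherwise. The two cases are equally likely, and $\E_\sigma[\sigma_vf(v)]=\frac12|s(v)-t(v)|$. For $y\ne v$, the sign $\sigma_y$ is independent of $f$, so $\E_\sigma[\sigma_yf(y)]=0$. Therefore
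\[
\E_\sigma\sup_{h}\big[A(h)+W(h)\big]\;\ge\;\E_\sigma\big[A(f)+W(f)\big]
\;=\;\frac{A(s)+A(t)}2+2|s(v)-t(v)|.
\]
By Lemma~\ref{lem:loss}(a), this is at least the bracket in \eqref{eq:pair}. Take the supremum over $s,t$ and average over $z$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Fix a comparison scorer $u\in\Hc$ and put
\[
\xi_i(s):=\big(\Risk(s)-\Risk(u)\big)-\big(\ell(s;x_i)-\ell(u;x_i)\big).
\]
Let $W_1,\dots,W_n$ be independent copies of $W$, independent of the sample, and define
\[
U_k:=\E_{W_{k+1},\dots,W_n}\sup_s\Big[\sum_{i\le k}\xi_i(s)+\sum_{i>k}W_i(s)\Big],
\qquad 0\le k\le n.
\]

\emph{The two ends.} Given the strings $z_1,\dots,z_n$ behind the $W_i$, the sum $\sum_iW_i(s)$ is four times a Rademacher sum over a tuple of at most $n(M+1)$ strings of $\mathcal{X}_R$. So $U_0\le4\sqrt{\kappa n(M+1)}$ by Definition~\ref{def:capacity}. At the other end, every $\rho$-approximate maximizer satisfies $U_n\ge\sum_i\xi_i(\hat s)\ge n(\Risk(\hat s)-\Risk(u)-\rho)$.

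\emph{One step.} The quantity $\xi_k(s)$ differs from $\Risk(s)-\ell(s;x_k)$ by a term that has mean zero and does not depend on $s$. Apply Lemma~\ref{lem:replace} with $A=\sum_{i<k}\xi_i+\sum_{i>k}W_i$ and average over $W_{k+1},\dots,W_n$. This gives $\E_{x_k}U_k\le U_{k-1}$. By Lemma~\ref{lem:loss}(a), changing $x_k$ changes every $\xi_k(s)$, and hence $U_k$, by at most $8B$.

\emph{Conclusion.} By Lemma~\ref{lem:steps}, with probability at least $1-\delta$ every $\rho$-approximate maximizer satisfies
\[
\Risk(\hat s)-\Risk(u)-\rho\;\le\;4\sqrt{\frac{(M+1)\kappa}{n}}+8B\sqrt{\frac{2\log(1/\delta)}{n}}\;\le\;\Delta\varepsilon .
\]
The last step uses \eqref{eq:n} and $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. Let $\Risk(u)$ decrease to $\inf_s\Risk(s)$ along a sequence. The corresponding events are nested, so their intersection also has probability at least $1-\delta$. On it, averaging Lemma~\ref{lem:loss}(b) over $x$ gives
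\[
\Delta\Pr_{x\sim p_d}\big[\hat s\text{ misranks }x\big]
\;\le\;\Risk(\hat s)-\E_{x\sim p_d}\,\ell_0(x)\;\le\;a_{\Hc}+\rho+\Delta\varepsilon .
\]
Divide by $\Delta$.\hfill\BlackBox

\section{Where the Savings Come From}\label{sec:savings}

Written out with the results it cites, the original proof treats the whole sample three times: for concentration, for symmetrization and for contraction. Three observations reduce this to one pass.

\paragraph{One sign is enough.} Euclidean vector contraction must recover the $\ell_2$ distance between two score vectors from a signed sum, which is the job of Khintchine's inequality. The InfoNCE loss is controlled by the largest score difference, and one sign detects that. The softmax gradient and the padding of orbits to a common dimension become unnecessary too.

\paragraph{The losses need no signs.} Symmetrization attaches a random sign to each loss. The proof of contraction then averages that sign out to obtain a supremum over two scorers. Splitting $A$ in half produces the two-scorer expression \eqref{eq:pair} at once, so the Rademacher complexity of the loss class never appears.

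\paragraph{Replacement and concentration share an induction.} Lemma~\ref{lem:replace} says that $(U_k)$ is a supermartingale. It starts at a quantity bounded by the capacity hypothesis and ends at one that bounds the excess loss. No separate bound on the mean is needed, and only one tail is used.

\section{Related Work}\label{sec:related}

\paragraph{The Reverse-Gold theorem.} The only earlier proof we know is that of \citet{sengupta2026}. It combines \citet{maurer2016} with the Rademacher generalization bound of \citet{bartlett2002}, which relies on \citet{mcdiarmid1989}. Lemma~\ref{lem:loss}(b) is Sengupta's calibration argument.

\paragraph{Contraction.} Lemma~\ref{lem:replace} is a descendant of the contraction principle \citep{ledoux1991}. Treating one example at a time, with an arbitrary offset $A$ and a pair of hypotheses, is the method of \citet{meir2003}. \citet{maurer2016} and \citet{cortes2016} extend it to vectors with one sign per coordinate, and theirs are the closest earlier arguments. Ours differs in starting from the centred loss and in choosing between the pair by a single coordinate's sign.

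\paragraph{Potentials and concentration.} A supremum over an observed past and a randomly signed future is the random-playout potential of online learning \citep{rakhlin2012}, and $U_k$ has this form. Lemma~\ref{lem:steps} and its proof are classical \citep{hoeffding1963,azuma1967}.

\paragraph{The number of negatives.} Sengupta asks whether the factor $M+1$ in the excess-loss bound can be lowered toward $\sqrt{M+1}$. The proof above does this, but the mechanism is known. \citet{lei2023} save the same factor over \citet{arora2019} in contrastive representation learning, and applying Maurer's theorem with all orbits kept under one supremum would save it here as well. Using covering numbers, Lei et al.\ also obtain logarithmic dependence on the number of negatives, at the cost of logarithmic factors in $n$. The $\ell_\infty$ contraction inequality of \citet{foster2019} uses similar tools and carries such factors too.

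\section{Open Problems}

The function $W$ spends a sign on every string of an orbit, although each pair of scorers uses only one of them. This is the sole source of the factor $M+1$ in \eqref{eq:n}. We do not know whether a comparably short argument gives polylogarithmic dependence on $M$ while keeping the rate $\varepsilon^{-2}$ free of logarithms.

\section{Conclusion}

The Reverse-Gold theorem needs two facts about the contrastive loss. A misranking costs at least $\Delta$ above the floor, and the loss moves by at most twice the largest change in a score. The second fact lets each example be exchanged for a signed sum of scores, and the capacity hypothesis bounds what remains after $n$ exchanges.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:loss}.}
(a) Let $d:=\max_{y\in O(x)}|s(y)-t(y)|\le2B$. Passing from $s$ to $t$ moves each exponent in the loss by at most $2d$. The argument of the logarithm therefore changes by a factor between $e^{-2d}$ and $e^{2d}$.

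(b) Every exponent is at least $-2B$, so $\ell(s;x)\ge\ell_0(x)$. If $s$ misranks $x$, some exponent is nonnegative. Then $\ell(s;x)\ge\log2\ge\ell_0(x)+\Delta$, because $|R(x)|\le M$.\hfill\BlackBox

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:steps}.}
Fix $x_1,\dots,x_{k-1}$ and $\lambda>0$. The variable $D:=U_k-\E_{x_k}U_k$ has mean zero and lies in $[-c,c]$. By convexity, $e^{\lambda D}\le\cosh(\lambda c)+(D/c)\sinh(\lambda c)$. Since $U_k\le U_{k-1}+D$,
\[
\E_{x_k}e^{\lambda U_k}\;\le\;e^{\lambda U_{k-1}}\cosh(\lambda c)\;\le\;e^{\lambda U_{k-1}+\lambda^2c^2/2},
\]
where the last step compares Taylor series. Iterating and applying Markov's inequality gives $\Pr[U_n>U_0+r]\le e^{n\lambda^2c^2/2-\lambda r}$. For $r=c\sqrt{2n\log(1/\delta)}$ and $\lambda=r/(nc^2)$, the right side equals $\delta$.\hfill\BlackBox

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora2019}
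S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi.
A theoretical analysis of contrastive unsupervised representation learning.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Cortes et~al.(2016)]{cortes2016}
C.~Cortes, V.~Kuznetsov, M.~Mohri, and S.~Yang.
Structured prediction theory based on factor graph complexity.
In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1605.06443.

\bibitem[Foster and Rakhlin(2019)]{foster2019}
D.~J. Foster and A.~Rakhlin.
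$\ell_\infty$ vector contraction for Rademacher complexity.
arXiv:1911.06468, 2019.

\bibitem[Gold(1967)]{gold1967}
E.~M. Gold.
Language identification in the limit.
\emph{Information and Control}, 10:447--474, 1967.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lei et~al.(2023)]{lei2023}
Y.~Lei, T.~Yang, Y.~Ying, and D.-X. Zhou.
Generalization analysis for contrastive representation learning.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2302.12383.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer.
A vector-contraction inequality for Rademacher complexities.
In \emph{Algorithmic Learning Theory}, 2016. arXiv:1605.00251.

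\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Meir and Zhang(2003)]{meir2003}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and localize: From value to algorithms.
arXiv:1204.0870, 2012.

\bibitem[Sengupta(2026)]{sengupta2026}
R.~Sengupta.
A Reverse-Gold theorem: Positive-data identification by substrate-bounded contrastive learners.
arXiv preprint, October 2026.

\bibitem[van~den Oord et~al.(2018)]{oord2018}
A.~van~den Oord, Y.~Li, and O.~Vinyals.
Representation learning with contrastive predictive coding.
arXiv:1807.03748, 2018.

\end{thebibliography}

\end{document}
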